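# Sharp Shaping Potentials When the Demonstrator Knows the Forecast

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang and Bareinboim (2025) learn a shaping potential from confounded demonstrations by solving a causal Bellman equation. Their bound assumes that the confounder is redrawn at every step. An online learner needs less, namely that the environment is an MDP when the learner acts in it. We ask which potential is sound under this weaker assumption, which allows the demonstrator to use hidden memory or forecasts. The causal Bellman bound can then fail, even on data that are exactly Markov.

We determine all environments compatible with Markov data. They are those that satisfy Manski's inequality after a potential-based shaping of the log-probabilities, and one hidden bit realizes each of them. For tasks with a goal, the smallest sound potential solves a *round-trip* Bellman equation and is computable in polynomial time. Without a goal, it is NP-hard even to decide whether the original bound can fail. If only long-run transition frequencies are known, the compatible environments form a Kullback–Leibler ball whose radius is the demonstrator's action entropy.

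## 1 Introduction

Potential-based reward shaping guides a reinforcement learner without changing the optimal policy (Ng et al., 1999). Guarantees for exploration typically ask that the potential be an upper bound on the optimal value. Li et al. (2025) obtain such a potential from offline data, even when the demonstrator acted on unrecorded information. They insert Manski's (1990) inequality into each Bellman backup. In their grid worlds, the unrecorded information is the current direction of the wind.

Suppose that the demonstrator also has a wind *forecast*. Nothing changes for the online learner, who faces the same MDP as before. The data change, because the demonstrator can now choose which states to visit in which weather. Manski's inequality corrects for the selection of actions, and it misses this selection of states. What is the best potential that the data still justify?

Existing bounds do not answer this question. Those based on Bellman recursions assume memoryless confounders, and they are unsound here (Example 1). Those that allow arbitrary confounders treat each history separately, and they can be exponentially weaker than necessary (Example 3). We keep the Markov property of the online environment and allow the confounder to persist. A parameter $\Gamma\in[1,\infty]$ limits the persistence: $\Gamma=1$ covers the model of Li et al., and $\Gamma=\infty$ imposes no limit. Our contributions are as follows.

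- We characterize the compatible environments for every $\Gamma$ (Thms. 3.1 and 3.2). For Markov data, arbitrary hidden information can do no more than one hidden bit.
- We give the smallest sound potential for Markov data with a goal (Thm. 4.3). Without a goal, computing it is NP-hard (Thm. 4.6).
- We determine what pooled transitions reveal when the data need not be Markov (Thm. 5.1).

Related work is in App. A, and the proofs are in Apps. B and C.

**Notations.** The state, action and reward sets $\mathcal S,\mathcal X,\mathcal Y$ are finite, with $|\mathcal X|\ge2$ and $b=\max\mathcal Y$. The discount is $\gamma\in(0,1)$, and $\mathcal S_0$ is the support of the initial distribution. An *outcome* $o=(y,s')$ has cost $c(o)=b-y\ge0$, and $s'$ always denotes its next state.

An *edge* is a triple $e=(s,x,o)$. A *path* is a finite sequence of consecutive edges, and a single state is a path of length zero. A *history* is a path starting in $\mathcal S_0$. For a function $f$ on edges, $f[\sigma]$ is its product along the path $\sigma$, and $f(x|s)=\sum_o f(s,x,o)$. A *kernel* is a function $P\ge0$ on edges with $P(x|s)=1$ for all $s,x$. It defines an MDP with optimal value $V_P^*$.

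## 2 Challenges of Reward Shaping When Confounders Persist

We extend the confounded MDP (CMDP) of Li et al. with a hidden state that is carried from step to step.

**Definition 2.1 (Persistent CMDP).** The process starts from a random pair $(S_1,W_1)$ and uses independent noises $U_1,U_2,\dots$. At step $h$,
$$X_h=\beta_h(S_h,W_h,U_h),\qquad (Y_h,S_{h+1},W_{h+1})=f_h(S_h,W_h,X_h,U_h).$$
Neither $W_h$ nor $U_h$ is recorded. We require a kernel $P$ such that, given the initial state, forcing the actions of any history $\tau$ produces $\tau$ with probability $P[\tau]$.

The requirement says that an online learner faces the MDP $P$. We write $D(\tau)$ for the probability, given the initial state, that the demonstrator's trajectory begins with $\tau$. We call $D$ the *log* and treat it as known. A history is *logged* if $D(\tau)>0$, and a state is *visited* if some logged history ends there.

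**Definition 2.2 (Persistence).** A model has persistence at most $\Gamma$ if, for every logged history $\tau$ of length $h$ and every measurable set $E$,
$$\Pr(W_{h+1}\in E\mid\tau)\le\Gamma\,\Pr\nolimits_{\mathrm{do}}(W_{h+1}\in E\mid\tau).$$
On the left the demonstrator acts, and on the right the actions of $\tau$ are forced. For $\Gamma=\infty$ there is no condition. A kernel $P$ is *$\Gamma$-compatible* with $D$ if some model of persistence at most $\Gamma$ has kernel $P$ and log $D$.

Confounding through the fresh noise $U_h$ is unrestricted for every $\Gamma$. An ordinary CMDP has constant $W_h$ and persistence $1$. If its demonstrator also sees the next $k$ noises, we store the noises already seen but not yet used in $W_h$. This is a persistent CMDP with the same kernel. Its persistence is at most $p^{-k}$ when every noise value has probability at least $p$.

### 2.1 The Causal Bellman Potential

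A log is *Markov* if $D(\tau)=m[\tau]$, where $m(s,\cdot,\cdot)$ is the joint law of the action and outcome at a visited state $s$. We set $m=0$ at unvisited states. Every Markov log can be produced by an unconfounded MDP, so it shows no sign of persistence.

For any $m\ge0$ with $m(x|s)\le1$, let $C_m$ be the fixed point of the monotone $\gamma$-contraction
$$(T_mC)(s)=\min_x\Big\{\sum_o m(s,x,o)\big(c(o)+\gamma C(s')\big)+\big(1-m(x|s)\big)\,\gamma\min_uC(u)\Big\}.\tag{1}$$
For a kernel $P$ this is the usual Bellman operator, so $V_P^*=b/(1-\gamma)-C_P$. For a log $m$, the function
$$\overline V=b/(1-\gamma)-C_m$$
is the potential of Li et al., in the discounted form of Juliani et al. (2026). It bounds $V_P^*$ whenever Manski's inequality $P\ge m$ holds. A forecast can break both inequalities.

**Example 1 (Storm Shelter).** At the initial state, two free actions lead to a shelter and to a field. At the next step, both actions lead to an absorbing, cost-free state. A storm occurs at that step with probability $1/8$. It costs $1/2$ in the shelter and $1$ in the field. With $b=0$,
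$$V^*(\text{shelter})=-1/16,\qquad V^*(\text{field})=-1/8.$$
An optimal demonstrator with a one-step forecast takes shelter exactly when a storm is coming, and tosses a fair coin at the other states. Its log is Markov, and Eq. (1) gives
$$\overline V(\text{shelter})=-1/4,\qquad \overline V(\text{field})=0.$$
The bound fails at the shelter. A learner that caps its optimistic estimates at $\overline V$ always rates the shelter below the field, and so rejects the optimal action. ∎

## 3 Environments Compatible with Confounded Offline Data

We first treat arbitrary logs.

**Theorem 3.1 (Path Inequalities).** A kernel $P$ is $\Gamma$-compatible with $D$ if and only if, for every logged history $\tau$ and every splitting $\tau=\tau'\sigma$,
$$D(\tau)\le P[\tau]\qquad\text{and}\qquad D(\tau)\le\Gamma\,D(\tau')\,P[\sigma].\tag{2}$$
The second inequality is dropped when $\Gamma=\infty$.

The first inequality is the classical sequential bound of Robins (1989) and Manski (1990). It gains force here because one kernel must satisfy it along all histories at once. For Markov logs, these infinitely many constraints reduce to one unknown number per state. For $g>0$, define
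$$m^g(s,x,o)=m(s,x,o)\,g(s')/g(s).$$
Call $g$ *admissible* if $1\le g\le\Gamma$, $g=1$ on $\mathcal S_0$, and $m^g(x|s)\le1$ for all $s,x$.

**Theorem 3.2 (Manski's Inequality up to Shaping).** For a Markov log $m$, the following are equivalent.

1. $P$ is $\Gamma$-compatible with $m$.
2. $P\ge m^g$ for some admissible $g$.
3. $P$ and $m$ arise from a time-homogeneous model of persistence at most $\Gamma$ whose hidden state is one bit.

With $\psi=\ln g$, the second condition reads
$$\ln P(e)\ \ge\ \ln m(e)+\psi(s')-\psi(s).$$
Persistence therefore acts on the data as shaping acts on rewards. Manski's inequality may fail on an edge, but its product around every cycle still holds.

## 4 Sharp Potential Functions

Fix a Markov log $m$. A potential is *sound* if it bounds $V_P^*$ from above for every $\Gamma$-compatible $P$. The constraints of Thm. 3.2 couple different states, so the smallest sound potential cannot be found by optimizing each backup separately. We instead find, for each state $s$, the function $g$ that is most favorable to $s$.

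**Definition 4.1 (Return Weights).** Let $r_s$ be the pointwise least function $r:\mathcal S\to[0,1]$ with $r(s)=1$ such that, for all $u\in\mathcal S$, $x\in\mathcal X$ and $s_0\in\mathcal S_0$,
$$r(u)\ge\sum_o m(u,x,o)\,r(s'),\qquad r(u)\ge r(s_0),\qquad r(u)\ge1/\Gamma.\tag{3}$$
Let $\kappa_s=\min_ur_s(u)$, which is the value of $r_s$ on $\mathcal S_0$.

The least function exists because the constant $1$ is feasible and Eq. (3) is preserved under pointwise infima. One can read $r_s(u)$ as the best chance of reaching $s$ from $u$ while correctly guessing each of the demonstrator's actions. The player may restart from an initial state, or stop and accept $1/\Gamma$.

**Definition 4.2 (Goal).** The log *has a goal* if there is a nonempty $G\subseteq\mathcal S$ in which every state has an action whose logged outcomes all have reward $b$ and remain in $G$.

An absorbing target in a task with step penalties is a goal. The condition also holds, vacuously, whenever some action is never played at some state.

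**Theorem 4.3 (Round-Trip Bellman Equation).** For each $s$, let $Z_s$ be the unique solution of
$$Z_s(u)=\min_x\sum_o m(u,x,o)\Big(r_s(s')\,c(o)+\gamma Z_s(s')\Big).\tag{4}$$
Put $R(s)=Z_s(s)$ and $\phi(s)=b/(1-\gamma)-R(s)$. Then $\phi$ is sound. If the log has a goal, then for every $s$,
$$\phi(s)=\max\{V_P^*(s):P\text{ is }\Gamma\text{-compatible with }m\}.$$

A logged cost thus counts against $s$ in proportion to the chance of getting from $s$ to that cost *and back*. Both $r_s$ and $Z_s$ solve linear programs: the first minimizes $\sum_ur(u)$ under Def. 4.1, and the second is a discounted MDP. Hence $2|\mathcal S|$ linear programs compute $\phi$. It satisfies $V_P^*\le\phi\le b/(1-\gamma)$, the discounted form of the conservative optimism condition of Li et al.

**Corollary 4.4 (Price of Persistence).** If the log has a goal, then
$$C_m(s)/\Gamma\ \le\ \kappa_sC_m(s)\ \le\ R(s)\ \le\ C_m(s).$$
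Moreover, $\phi(s)=\overline V(s)$ at every initial state, for every $\Gamma$. If $s$ lies on no cycle of logged edges, then $R(s)=\kappa_sC_m(s)$.

The factor $\Gamma$ is paid only once. Applying the edgewise bound $P\ge m/\Gamma$ in Eq. (1) would pay it again at every step. The corollary also shows that, given a goal, the original potential survives arbitrary persistence at the states where episodes start.

**Example 2 (Storm Shelter, Continued).** For $\Gamma\ge8$, we have $\kappa_{\text{shelter}}=1/8$, so $\phi(\text{shelter})=-1/32$. A forecast alone attains this value. Let a storm in the shelter charge only one uniformly random action, and let the demonstrator play that action. The log is unchanged, and the shelter's value is $-1/32$. ∎

**Example 3 (Corridor).** The states are $0,\dots,n$, the start is $0$, and $\Gamma=\infty$. In the log, the demonstrator moves left or right by a fair coin, and a move into a wall leaves it in place. Every step costs $1$, except that pushing right at $n$ is free. For $0<s<n$, Eq. (3) gives $r_s(s\pm1)\ge1/2$. Hence $R(s)\ge1/4$, however far $s$ is from the start.

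Now drop the requirement that the online environment is Markov. It could waive all costs after step $s$ once the learner has differed from the demonstrator's coin. A learner that walks straight to $s$ would then face a remaining cost of at most $\sum_{t\ge1}2^{-s-t}=2^{-s}$. No bound that treats histories separately can certify more than this. ∎

The results so far also hold in the finite-horizon model of Li et al. Take the pairs $(h,s)$ as states, set $\gamma=1$, minimize over the next layer in Eq. (1), and let $G$ meet every layer. The proofs are the same, with backward induction in place of contraction. There are no cycles, so the sharp correction multiplies each state's causal cost by $\kappa_{(h,s)}$.

For finite $\Gamma$, soundness does not need an exactly Markov log.

**Corollary 4.5 (Non-Markov or Estimated Logs).** Let $\Gamma<\infty$ and let $D$ be any log. Suppose that $m\ge0$ vanishes at unvisited states and that $D(\tau e)\ge D(\tau)m(e)$ for all logged $\tau$ and all edges $e$ extending it. Then the potential $\phi$ computed from $m$ is sound for $D$.

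In particular, valid lower confidence bounds may replace the entries of a Markov log. The goal assumption, however, cannot be removed from the efficient computation of the sharp potential unless P = NP.

**Theorem 4.6 (Hardness Without a Goal).** Fix $\Gamma>1$, rational or infinite. Given a rational Markov log and an initial state $s$, it is NP-hard to decide whether some $\Gamma$-compatible $P$ has $V_P^*(s)>\overline V(s)$. This holds with four actions and $\gamma=1/2$.

## 5 Learning from Pooled Transitions

Offline data are often stored as shuffled transitions, from which the Markov property cannot be checked. We now take $\Gamma=\infty$ and assume that only a distribution $\mu$ on edges is known.

Write $\mu(s)$ and $\mu(s,x)$ for its marginals. Put $m(e)=\mu(e)/\mu(s)$ and $\widetilde P(e)=\mu(e)/\mu(s,x)$, with $0/0=0$. The demonstrator's action entropy is $\mathsf H(\mu)=-\sum_{s,x}\mu(s,x)\ln m(x|s)$.

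**Theorem 5.1 (Entropy Ball).** In every persistent CMDP, the expected edge frequencies $\mu$ of the first $n$ steps satisfy
$$\sum_{s,x}\mu(s,x)\,\mathrm{KL}\big(\widetilde P(s,x,\cdot)\,\big\|\,P(s,x,\cdot)\big)\le\mathsf H(\mu),\tag{5}$$
and so do their limits as $n\to\infty$.

Conversely, let $\mu$ be the stationary edge law of an irreducible chain on $\mathcal S$. Every kernel satisfying Eq. (5) belongs to a persistent CMDP whose empirical edge frequencies converge to $\mu$ almost surely.

Eq. (5) is equivalent to $\sum_e\mu(e)\ln\big(P(e)/m(e)\big)\ge0$. Manski's inequality now holds only on average, and the entropy of all states can be spent on distorting a single one.

**Corollary 5.2 (Potential from Pooled Data).** Let $\mu$ be as in the converse, and suppose that $m$ has a goal. Suppose that every action is logged at $s$ and that every logged edge from $s$ costs at least $c_0>0$. Put $c_1=b-\min\mathcal Y$ and $\theta=\exp\big(-\mathsf H(\mu)/\min_x\mu(s,x)\big)$. Then, over the kernels satisfying Eq. (5),
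$$c_0\,\theta\ \le\ \inf_PC_P(s)\ \le\ c_1\,\theta/(1-\gamma).$$

In Example 3, $\theta=4^{-(n+1)}$. The same transition frequencies certify a cost of at least $1/4$ if the log is known to be Markov, and only an exponentially small cost otherwise.

## 6 Conclusion

What confounded data say about an online MDP depends on where Manski's inequality is guaranteed. Each row below is an exact characterization.

| Assumption | The inequality $\ln P\ge\ln m$ holds |
|---|---|
| Memoryless confounder, Markov log | on every edge |
| Arbitrary confounder, Markov log | summed over every history and every cycle |
| Arbitrary confounder, long-run frequencies only | on average |

For tasks with a goal, the round-trip potential is optimal in the first two rows and at every persistence level between them. Sharpness refers to one exactly known log and to the whole class in Def. 2.1. We have not determined the sharp potential for several logs, or for the subclass in which persistence comes only from forecasts.

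## A Related Work

**Reward Shaping.** Li et al. (2025) introduced the causal Bellman potential, and Juliani et al. (2026) extended it to discounted and continuous control. Thm. 4.3 reduces to that potential when $\Gamma=1$ and the log has a goal. Gupta et al. (2022) and Reboul and Halconruy (2025) turn valid value bounds into regret guarantees. Our question is which bounds are valid.

**Bounds under Confounding.** Kallus and Zhou (2020) and Bruns-Smith and Zhou (2023) bound policy values under memoryless confounding. Alvarez and Ferrando (2026) obtain sharp bounds in a model where Manski's inequality holds at each time, state and action. For confounders with memory, Namkoong et al. (2020) show that per-step sensitivity bounds can grow exponentially with the horizon, and Kausik et al. (2022) show that fitted Q-evaluation can fail. Our $\Gamma$ is a different parameter: it bounds the accumulated selection of the hidden state and leaves fresh confounding free.

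Zhang and Bareinboim (2019) and Cornish et al. (2023) give history-wise bounds under arbitrary confounding, without a shared Markov kernel. The case $\Gamma=\infty$ of Thm. 3.1 belongs to this tradition, and we do not claim it as new. For a single decision, Jung and Kang (2026) bound the divergence in Eq. (5) by $-\ln m(x|s)$ for each pair $(s,x)$. Thm. 5.1 shows that exactly the average of these bounds survives persistence.

**Techniques.** The map $m\mapsto m^g$ is Doob's transform, and obtaining $g$ from path inequalities is shortest-path duality. Lem. B.2 keeps the posterior of the hidden state prescribed, as in Rogers and Pitman (1981). The idle blocks in App. C.5 resemble the energy-saving schemes of Ozel and Ulukus (2012).

## B Useful Results for Proofs

For a monotone contraction $T$ with fixed point $C$, the inequality $F\ge TF$ implies $TF\ge C$, and $F\le TF$ implies $TF\le C$. We use this throughout. The first claim below is the bound of Li et al.

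**Lemma B.1 (Completing a Partial Kernel).** Let $m\ge0$ satisfy $m(x|s)\le1$. Every kernel $P\ge m$ has $C_P\ge C_m$, and some such kernel has $C_P=C_m$. If $G$ is a goal for $m$, then $C_m=0$ on $G$.

*Proof.* If $P\ge m$, then $T_PC\ge T_mC$ for every $C$, so $C_P\ge C_m$. Now put all the missing mass of $m$ on one outcome $(b,u)$. If $u$ minimizes $C_m$, the resulting kernel has $T_PC_m=T_mC_m=C_m$. If instead $u\in G$, the resulting kernel has $C_P=0$ on $G$, and $0\le C_m\le C_P$. ∎

**Lemma B.2 (Hidden-Bit Construction).** For each history $\tau$, let $d(\cdot|\tau)$ be a sub-probability on the edges extending $\tau$, with $d(e|\tau)=D(\tau e)/D(\tau)$ when $\tau$ is logged. Let $w$ map histories to $(0,1]$, with $w\ge1/\Gamma$ and with $w=1$ on histories of length zero. Suppose that
$$w(\tau)\,d(e|\tau)\le w(\tau e)\,P(e)\qquad\text{for all }\tau,e.\tag{6}$$
Then $P$ is $\Gamma$-compatible with $D$. If $w$ and $d$ depend on $\tau$ only through its last state, a time-homogeneous model with one hidden bit suffices.

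*Proof.* The hidden state is the history $\tau$ together with a bit $B$, initially $1$. At each step, the fresh noise proposes an edge $e$ with probability $d(e|\tau)$. The demonstrator plays the proposed action, or any action if there is no proposal. When action $x$ is played at state $s$, there are two cases.

- If $B=1$ and $x$ is the proposed action, the proposed edge occurs and $B$ stays $1$.
- Otherwise, an edge $e=(s,x,o)$ and the new bit are drawn with probability proportional to
$$\nu(e,1)=w(\tau e)P(e)-w(\tau)d(e|\tau),\qquad \nu(e,0)=\big(1-w(\tau e)\big)P(e).$$

The weights are nonnegative by Eq. (6). They sum to $z=1-w(\tau)\sum_od(s,x,o|\tau)$. If $z=0$, the draw is arbitrary.

We show by induction that, under forced actions,
$$\Pr\nolimits_{\mathrm{do}}(\tau)=P[\tau],\qquad \Pr\nolimits_{\mathrm{do}}(\tau,B=1)=w(\tau)P[\tau].$$
This holds at length zero. If it holds for $\tau$, then the probability of $\tau$ followed by the second case is $P[\tau]z$. Therefore
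$$\Pr\nolimits_{\mathrm{do}}(\tau e,B=1)=P[\tau]\big(w(\tau)d(e|\tau)+\nu(e,1)\big)=w(\tau e)P[\tau e],$$
$$\Pr\nolimits_{\mathrm{do}}(\tau e,B=0)=P[\tau]\,\nu(e,0)=\big(1-w(\tau e)\big)P[\tau e].$$
So the model has kernel $P$.

The demonstrator is always in the first case, so its log is $D$ and its bit is always $1$. Under forced actions, the bit is $1$ with conditional probability $w(\tau)\ge1/\Gamma$. Hence the persistence is at most $\Gamma$. Finally, if $w$ and $d$ depend only on the last state, the history need not be stored. ∎

## C Proof Details

### C.1 Path Inequalities (Thm. 3.1)

*Necessity.* Fix the initial pair and all noises. If the demonstrator produces $\tau$, then forcing the actions of $\tau$ also produces $\tau$. Hence $D(\tau)\le P[\tau]$.

Let $\tau=\tau'\sigma$, where $\tau'$ has length $h$. Start at step $h+1$ from the last state of $\tau'$ with hidden state $\omega$. Let $a(\omega)$ be the probability that the demonstrator produces $\sigma$, and let $a'(\omega)$ be the probability that forcing the actions of $\sigma$ does. The same argument gives $a\le a'$. Later noises are independent of the past, so
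$$\frac{D(\tau)}{D(\tau')}=\mathbb E[a(W_{h+1})\mid\tau']\le\Gamma\,\mathbb E_{\mathrm{do}}[a'(W_{h+1})\mid\tau']=\Gamma\,\frac{P[\tau]}{P[\tau']}=\Gamma P[\sigma].$$

*Sufficiency.* For unlogged $\tau$, put $w(\tau)=1$ and $d(\cdot|\tau)=0$. For logged $\tau$, put
$$w(\tau)=\max\Big\{\frac{D(\tau)}{P[\tau]},\ \frac1\Gamma\max_{\tau=\tau'\sigma}\frac{D(\tau)}{D(\tau')P[\sigma]}\Big\}.$$
Eq. (2) gives $0<w\le1$, and $\sigma$ of length zero gives $w\ge1/\Gamma$. At length zero, $w=1$.

If $\tau e$ is logged, multiplying any term of $w(\tau)$ by $d(e|\tau)/P(e)$ gives a term of $w(\tau e)$. Otherwise $d(e|\tau)=0$. So Eq. (6) holds and Lem. B.2 applies. ∎

### C.2 Manski's Inequality up to Shaping (Thm. 3.2)

*1 implies 2.* Let $\sigma$ be a path of positive length with $m[\sigma]>0$. Its first state is visited, so some logged $\tau'$ ends there, and $D(\tau'\sigma)\ge D(\tau')m[\sigma]>0$. By Eq. (2), $P[\sigma]>0$ and $m[\sigma]\le\Gamma P[\sigma]$. Also, $m[\tau]\le P[\tau]$ for every history $\tau$.

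Put $w(s)=1$ at unvisited states. At a visited state, put
$$w(s)=\max\Big\{\sup_\tau\frac{m[\tau]}{P[\tau]},\ \frac1\Gamma\sup_\sigma\frac{m[\sigma]}{P[\sigma]}\Big\}.$$
The suprema range over histories $\tau$ and paths $\sigma$ that end at $s$ and have positive $m$-weight, including those of length zero. Then $0<w\le1$, $w\ge1/\Gamma$, and $w=1$ on $\mathcal S_0$.

Appending an edge $e$ with $m(e)>0$ shows that $w(s)m(e)\le w(s')P(e)$. Thus $g=1/w$ satisfies $P\ge m^g$. Summing over outcomes gives $m^g(x|s)\le1$, so $g$ is admissible.

*2 implies 3.* Apply Lem. B.2 with $d(e|\tau)=m(e)$ and $w(\tau)=1/g(s)$, where $s$ is the last state of $\tau$.

*3 implies 1* by definition. ∎

### C.3 The Round-Trip Equation (Thm. 4.3 and Its Corollaries)

*Soundness.* Let $P\ge m^g$ with $g$ admissible. Fix $s$ and put $\hat g=g/g(s)$. Admissibility shows that $\hat g$ satisfies Eq. (3). So does $\min(1,\hat g)$, and therefore $\hat g\ge r_s$. The function $F=\hat g\,C_P$ satisfies
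$$\begin{aligned}F(u)&=\min_x\sum_o\hat g(u)P(u,x,o)\big(c(o)+\gamma C_P(s')\big)\\&\ge\min_x\sum_om(u,x,o)\,\hat g(s')\big(c(o)+\gamma C_P(s')\big)\\&\ge\min_x\sum_om(u,x,o)\big(r_s(s')c(o)+\gamma F(s')\big).\end{aligned}$$
The operator in Eq. (4) is a monotone contraction, so $F\ge Z_s$. In particular, $C_P(s)=F(s)\ge R(s)$.

*Sharpness.* If $s$ is unvisited, then $\{s\}$ is a goal. Lem. B.1 gives a kernel $P\ge m$ with $C_P(s)=0=R(s)$, and this kernel is compatible because $g\equiv1$ is admissible.

If $s$ is visited, take a logged history $\tau$ ending at $s$. Applying Eq. (3) along $\tau$ gives $\kappa_s\ge m[\tau]>0$. The function $g=r_s/\kappa_s$ is admissible, by Eq. (3) and because $r_s\le1$.

By Lem. B.1 and Thm. 3.2, some compatible $P$ has $C_P=C_{m^g}$. Since $m^g$ and $m$ have the same support, $m^g$ has a goal, and the last term of Eq. (1) vanishes at $C_{m^g}$. Multiplying that equation at state $u$ by $r_s(u)$ shows that $r_sC_{m^g}$ solves Eq. (4). Hence $C_P(s)=Z_s(s)$. ∎

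*Proof of Cor. 4.4.* Given a goal, $C_m$ solves Eq. (4) with $r_s$ replaced by $1$. The solution is monotone and positively homogeneous in the weights. So $1/\Gamma\le\kappa_s\le r_s\le1$ gives the inequalities. If $s\in\mathcal S_0$, then $\kappa_s=1$.

Suppose that $s$ lies on no logged cycle. Let $N$ be the set of states reachable from $s$ by one or more logged edges. Then $s\notin N$, and no logged edge leaves $N$. Lowering $r_s$ to $\kappa_s$ on $N$ preserves Eq. (3), so minimality gives $r_s=\kappa_s$ on $N$. On $N\cup\{s\}$, Eq. (4) uses only these weights, and thus $Z_s=\kappa_sC_m$ there. ∎

*Proof of Cor. 4.5.* The first implication in App. C.2 uses only $D(\tau'\sigma)\ge D(\tau')m[\sigma]$ and the positivity of $w$. The former follows from the hypothesis. The latter follows from $w\ge1/\Gamma$, with an empty supremum read as $0$. The soundness argument then applies unchanged. ∎

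### C.4 Hardness (Thm. 4.6)

Given a 3-CNF formula, introduce a new variable $z$. Add $\neg z$ to every clause, and add the clause $(z)$. This preserves satisfiability, and the all-false assignment now violates exactly one of the $J$ clauses. Repeat literals so that every clause has four.

*The log.* Let $\delta=\min(\Gamma,7)-1>0$, $b=0$ and $\gamma=1/2$. There is a root, a state $j$ for each clause, and a state $i$ for each variable that occurs. The root and the clause states are initial. At a clause state, the four actions correspond to its literals. The logged edges are as follows.

| From | Action | To | Mass $m$ | Cost |
|---|---|---|---|---|
| root | any | each clause $j$ | $1/(4J)$ | $4-\delta/(32J)$ |
| variable $i$ | any | root | $1/4$ | $28$ |
| clause $j$ | positive literal on $i$ | $i$ | $1/8$ | $0$ |
| clause $j$ | positive literal on $i$ | root | $1/8$ | $5+\delta/2$ |
| clause $j$ | negative literal on $i$ | $i$ | $1/8$ | $1$ |
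| clause $j$ | negative literal on $i$ | root | $1/8$ | $4$ |

An admissible $g$ equals $1$ except at variable states. There the constraints are $1\le g(i)\le\Gamma$ and $(g(i)+1)/8\le1$. So the admissible functions are exactly those with $g(i)=1+\delta t_i$, where each $t_i\in[0,1]$.

*A trial cost.* Let $v_j(t)$ be the minimum, over the literals of clause $j$, of $1-t_i$ for a positive literal and $t_i$ for a negative one. Put $v=\sum_jv_j$ and
$$\hat C(\text{root})=2,\qquad \hat C(j)=2+\delta v_j(t)/16,\qquad \hat C(i)=1+7/g(i).$$
The minimum of $\hat C$ is $2$, so
$$(T_{m^g}\hat C)(u)=1+\min_x\sum_om^g(u,x,o)\Big(c(o)+\tfrac12\big(\hat C(s')-2\big)\Big).$$
At a variable state, this equals $1+7/g(i)$. At a clause state, the sums for a positive and a negative literal are, respectively,
$$\tfrac18\Big(\tfrac{7-g(i)}2+5+\tfrac\delta2\Big)=1+\tfrac{\delta(1-t_i)}{16},\qquad \tfrac18\Big(g(i)+\tfrac{7-g(i)}2+4\Big)=1+\tfrac{\delta t_i}{16}.$$
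Thus $T_{m^g}\hat C=\hat C$ away from the root, while
$$(T_{m^g}\hat C)(\text{root})=2+\frac{\delta\,(v(t)-1)}{128J}.$$
By monotonicity, $C_{m^g}(\text{root})-2$ has the same sign as $v(t)-1$.

*Conclusion.* Since $v(0)=1$, we have $C_m(\text{root})=2$. By Thm. 3.2 and Lem. B.1, some compatible kernel violates the bound at the root if and only if $v(t)<1$ for some $t$. The function $v$ is concave, so its minimum over the cube is attained at a vertex. At a vertex, it counts the violated clauses. Hence a violation exists if and only if the formula is satisfiable. ∎

### C.5 The Entropy Ball (Thm. 5.1 and Cor. 5.2)

Put $\lambda(e)=\ln\big(m(e)/P(e)\big)$ on the support of $m$. Since $m(e)=m(x|s)\widetilde P(e)$, Eq. (5) says that $\bar\lambda=\sum_e\mu(e)\lambda(e)\le0$.

*Necessity.* Let $\tau$ be the demonstrator's first $n$ steps. For each initial state, the weights $m[\cdot]$ of the histories of length $n$ sum to at most $1$. Thm. 3.1 and Jensen's inequality give
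$$n\bar\lambda=\mathbb E\ln\frac{m[\tau]}{P[\tau]}\le\mathbb E\ln\frac{m[\tau]}{D(\tau)}\le0.$$
The inequality passes to limits because $\bar\lambda$ is lower semicontinuous in $\mu$.

*Sufficiency: the log.* Eq. (5) forces $P>0$ on the support of $m$, so $K=\max_e|\lambda(e)|$ is finite. The chain is irreducible, so its Poisson equation has a solution $\psi$:
$$\sum_{x,o}m(s,x,o)\big(\lambda(s,x,o)+\psi(s')-\psi(s)\big)=\bar\lambda\le0\qquad\text{for every }s.$$
Let $\Psi=\max\psi-\min\psi$, and choose an integer $N$ with $N\ln|\mathcal X|\ge1+\Psi$.

We define the log sequentially, tracking $L=\ln\big(D(\tau)/P[\tau]\big)$, which starts at $0$. Repeat the following rule.

- If $L\le-K$, take one *steering* step, with its edge drawn from $m$.
- Otherwise, take a block of $N$ *idle* steps, each with a uniform action and an outcome drawn from $P$.

The type of each step is determined by the history. A steering step changes $L$ by $\lambda(e)\le K$, and an idle step changes it by $-\ln|\mathcal X|$. So $L\le0$ throughout, and Thm. 3.1 realizes this log with kernel $P$.

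*Sufficiency: the frequencies.* Consider the process $L+\psi(\text{current state})$. Each idle block lowers it by at least $1$. Each steering step changes it by a bounded amount with conditional mean $\bar\lambda\le0$. Let $M_k$ be the sum of the centered steering increments up to step $k$. This is a martingale with bounded increments, so $\max_{k\le n}|M_k|=o(n)$ almost surely.

If block $j+1$ starts just after step $k$, then $L>-K$ at that time, which gives $j\le M_k+K+\Psi$. Hence only $o(n)$ of the first $n$ steps are idle.

Let $N_n(e)$ and $N_n(s)$ count the uses of $e$ and the departures from $s$. For an edge $e$ leaving $s$, the difference $N_n(e)-m(e)N_n(s)$ is a martingale with bounded increments plus a term bounded by the number of idle steps. It is therefore $o(n)$ almost surely. Arrivals at and departures from each state differ by at most one. So every limit point of $N_n/n$ is a stationary edge law of $m$, and irreducibility makes it $\mu$. ∎

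*Proof of Cor. 5.2.* For each action $x$, Eq. (5) bounds the divergence at $(s,x)$ by $\mathsf H(\mu)/\mu(s,x)\le\ln(1/\theta)$. By Jensen's inequality, $P(s,x,\cdot)$ gives the support of $\widetilde P(s,x,\cdot)$ probability at least $\theta$. The first step from $s$ therefore costs at least $c_0\theta$ in expectation.

For the upper bound, let $x$ minimize $\mu(s,x)$, and let $\Delta$ be the point mass on $(b,u)$ for some $u\in G$. Set $P(s,x,\cdot)=\theta\widetilde P(s,x,\cdot)+(1-\theta)\Delta$. Use $\widetilde P$ at the other logged pairs and $\Delta$ at the unlogged ones. The only nonzero divergence is at most $\ln(1/\theta)$, so Eq. (5) holds. Since $s\notin G$, we have $C_P=0$ on $G$. Playing $x$ at $s$ gives $C_P(s)\le c_1\theta/(1-\gamma)$. ∎
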